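# A short proof of Meise's convergence theorem for Parallel Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Chain (PC) algorithm runs $p$ annealing chains for $L$ steps, selects one end point and restarts all chains from it. We reprove Meise's convergence theorem in its original setting: a finite connected state space with symmetric neighborhoods, monotone cooling, and an eventually constant selection function. For First-Wins, Chance-to-anyone and Worst-Wins the proof rests on one inequality for the flow across a cut, applied twice. It gives convergence to the set of global minima under Hajek's cooling condition, which Meise's logarithmic schedule satisfies. For Best-Wins with $p$ and $L$ large enough, one balance equation gives convergence of the homogeneous algorithm. We use no Matrix-Tree Theorem, coupling, cycle decomposition or ergodic theorem for inhomogeneous chains.

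**Keywords: Simulated Annealing, Parallel Chain algorithm, Cooling schedule, Flow across a cut**

## 1 Introduction and Results

Consider a non-constant function $U$ on a finite set $X$, and write $X_{\min}$ for its set of global minima. The algorithm sees only differences of $U$, so we normalize $\min U=0$. Fix an irreducible Markov kernel $q$ on $X$ such that $q(x,y)>0$ implies $q(y,x)>0$. The annealing kernel at inverse temperature $\beta$ is

$$p_\beta(x,y)=q(x,y)\,e^{-\beta(U(y)-U(x))^+}\quad(y\ne x),\qquad p_\beta(x,x)=1-\sum_{y\ne x}p_\beta(x,y).$$

The PC algorithm of [M98] proceeds in rounds. In round $n$, independent chains start from the current state $X_n$ and make $L\ge1$ steps with the kernels $p_{\beta(n,0)},\dots,p_{\beta(n,L-1)}$. One of their end points becomes $X_{n+1}$. The schedule satisfies

$$\beta(n):=\beta(n,0)\le\beta(n,i)\le\beta(n,L-1)\le\beta(n+1),\qquad \beta(n)\to\infty,\qquad \beta(n,L-1)-\beta(n)\to0. \tag{1}$$

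We write $\nu_n$ for the law of $X_n$ and $Q_n$ for the transition kernel of round $n$.

**Definition 1.1** *A selection function $F$ for $p$ chains assigns to each starting point $x\in X$ and each tuple of end points $v\in X^p$ a probability vector $F(\cdot,x,v)$ on $\{1,\dots,p\}$. The $j$-th end point is selected with probability $F(j,x,v)$.*

As in [M98], we assume that all rounds from some point on use the same number $p\ge1$ of chains and the same selection function $F$. The four strategies are as follows.

1. First-Wins. The first $v_j$ different from $x$ is selected. If there is none, the state remains $x$.
2. Chance-to-anyone. All values $F(j,x,v)$ are positive.
3. Best-Wins. An end point with the smallest value of $U$ is selected.
4. Worst-Wins. An end point with the largest value of $U$ is selected.

In cases 3 and 4, $F$ may break ties in any way.

A *path* of length $l\ge 0$ is a sequence $\gamma=(\gamma_0,\dots,\gamma_l)$ with $p_\beta(\gamma_i,\gamma_{i+1})>0$ for all $i<l$. This notion does not depend on $\beta>0$, and the reverse of a path is a path. A step $(x,y)$ has *cost* $(U(y)-U(x))^+$, and $s(\gamma)$ denotes the total cost of the steps of $\gamma$. Paths of cost zero are called *descending*. With $\Gamma_x$ the set of paths from $x$ to $X_{\min}$, put

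$$d:=\max_{x\notin X_{\min}}\ \min_{\gamma\in\Gamma_x}\ \max_i\,\big(U(\gamma_i)-U(x)\big),\qquad \theta:=\max_{x\notin X_{\min}}\ \min_{\gamma\in\Gamma_x}s(\gamma).$$

Let $\delta>0$ be the least cost of a step leaving $X_{\min}$. Let $m_{\min}$ be the least total cost of a spanning tree of steps directed towards a fixed root in $X_{\min}$. Such a tree contains a path from every state to the root, and the cost of a path is at least the height it climbs above its starting point. Hence

$$d\le\theta\le m_{\min}. \tag{2}$$

The first result is Theorem 1.5 of [M98], which we include for completeness.

**Theorem 1.2** *Necessary condition.*
*There is $\eta\ge0$ such that, for every $F$, $\limsup_n\nu_n(X_{\min})=1$ implies $\sum_n e^{-\beta(n)\eta}=\infty$. Here $\eta=0$ if every state has a descending path to $X_{\min}$. Otherwise $\eta$ is positive and is the cost of a step starting outside $X_{\min}$.*

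The second contains the main result of that paper, its Theorem 1.6.

**Theorem 1.3** *Sufficient conditions.*
*a) In cases 1, 2 and 4, let $p,L\ge1$ be arbitrary and suppose that*

$$\sum_{n}e^{-\beta(n)d}=\infty. \tag{3}$$

*Then $\nu_n(X_{\min})\to1$ for every initial law. In particular this holds for $\beta(n)=\frac1{m_{\min}}\ln(n+1)$.*

*b) In case 3, suppose that $p\delta>\theta$ and that every state is joined to $X_{\min}$ by a path of length $L$ and cost at most $\theta$. Then the homogeneous algorithm converges, that is, for every initial law $\nu$,*

$$\lim_{n\to\infty}\lim_{m\to\infty}\nu Q_n^m(X_{\min})=1.$$

*If either hypothesis is dropped, the limit can instead be concentrated on a non-global local minimum.*

The logarithmic schedule satisfies (3) because $e^{-\beta(n)d}\ge 1/(n+1)$ by (2). It is defined only when $m_{\min}>0$. If $m_{\min}=0$, then $d=0$ and (3) holds for every schedule.

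**Remark 1.4** *The proof in [M98] represents the stationary measures by the Matrix-Tree Theorem and compares optimal trees for different values of $L$ and for each strategy. It then proves weak ergodicity by coupling and passes to strong ergodicity. For Worst-Wins it uses an auxiliary hypothesis $H_1$ on paths of length $L$. None of this is needed below. In particular, we neither use nor claim strong ergodicity.*

*For $p=L=1$, condition (3) is the criterion of Hajek [H88]. The general theory of chains with rare transitions [Ts89], [Tr96] offers another route to statements like a), through an analysis over a hierarchy of time scales or cycles. See [FS26] for a recent application of that theory to other parallel schemes. The appearance of $d$ is therefore expected, and our contribution is the short proof.*

**Remark 1.5** *Two ideas are borrowed. Connors and Kumar [CK88] sort states by the divergence of weighted series and balance the flow across cuts. In this way they determine when annealing hits a global minimum almost surely; see [DKK94] for the stationary counterpart. The use of eventual monotonicity to sum the changes of the stationary measures goes back to Anily and Federgruen [AF87a], [AF87b].*

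*The step we have not found in earlier work is to apply the cut argument to the excess $(\nu_n-K\mu)^+$ of the law over a large multiple of a stationary measure $\mu$. This excess vanishes on $X_{\min}$, and by the usual contraction property of Markov kernels its mass is almost monotone. The cut argument then yields convergence in probability directly.*

## 2 The homogeneous algorithm

Fix $N$ such that $\beta(N)\ge1$ and all rounds $n\ge N$ use $p$ and $F$. From now on $n\ge N$ and $\beta\ge1$. The letters $c,C$ denote positive constants that do not depend on $n$ or $\beta$ and may change from line to line. We have

$$Q_n(x,y)=\sum_{v\in X^p}\ \prod_{i=1}^pP_n(x,v_i)\sum_{j:\,v_j=y}F(j,x,v),\qquad P_n:=p_{\beta(n,0)}\cdots p_{\beta(n,L-1)}. \tag{4}$$

Let $R_\beta$ be the kernel of a round at constant inverse temperature $\beta$. It is given by (4) with $p_\beta^L$ in place of $P_n$.

### 2.1 Preparations

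Say that $z$ has a *loop* if $p_\beta(z,z)>0$. Since $p_\beta(z,z)$ is nondecreasing in $\beta$, one chain at inverse temperature $\beta$, started at $\gamma_0$, satisfies

$$c\,e^{-\beta s(\gamma)}\le P(\text{the chain follows }\gamma)\le e^{-\beta s(\gamma)} \tag{5}$$

for every path $\gamma$ of length $L$. By (1), the same bounds hold in round $n$ with $\beta=\beta(n)$.

**Lemma 2.1** *From every state some descending path leads to a state with a loop.*

**Proof:** As $q$ is irreducible and $U$ is not constant, some path from the given state contains an uphill step. Stop just before the first such step. That step is rejected with positive probability, so the state reached has a loop. $\square$

Thus $p_\beta$ is irreducible and aperiodic, and any two states are joined by paths of every sufficiently large length. When all chains follow the same path, its end point is selected. It follows that, for every $F$, the kernels $Q_n$ and $R_\beta$ are irreducible and aperiodic, and that $\nu_n$ is everywhere positive for large $n$. Let $\pi_n$ and $\mu_\beta$ be the stationary laws of $Q_n$ and $R_\beta$.

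### 2.2 The flow across a cut

For $\emptyset\ne A\subsetneq X$ define the height of the cut between $A$ and $A^c$ by

$$H(A):=\min\{\max(U(u),U(v))\mid u\in A,\ v\notin A,\ q(u,v)>0\}.$$

**Lemma 2.2** *(Cut inequality) In cases 1, 2 and 4, every $\emptyset\ne A\subsetneq X$ contains a state $a$ such that, for all $\beta\ge1$ and all nonnegative measures $\rho$ on $X$,*

$$e^{\beta H(A)}\big(\rho(A)-\rho R_\beta(A)\big)\ \ge\ c\,\rho(a)e^{\beta U(a)}-C\sum_{y\notin A}\rho(y)e^{\beta U(y)}. \tag{6}$$

**Proof:** We have

$$\rho(A)-\rho R_\beta(A)=\sum_{x\in A}\rho(x)R_\beta(x,A^c)-\sum_{y\notin A}\rho(y)R_\beta(y,A).$$

So it suffices to show, for all $y\notin A$ and for one $a\in A$ not depending on $\beta$,

$$R_\beta(y,A)\le Ce^{-\beta(H(A)-U(y))},\qquad R_\beta(a,A^c)\ge ce^{-\beta(H(A)-U(a))}. \tag{7}$$

A round can lead from $y$ into $A$ only if one of the chains crosses the cut. The path of that chain reaches height at least $H(A)$, so it costs at least $H(A)-U(y)$. By (5) this gives the first bound.

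For the second bound, choose neighbors $u,v$ on opposite sides of the cut with $H(A)=U(u)\ge U(v)$. Lemma 2.1 gives a descending path from $v$ to a state $z$ with a loop. Prefixing $u$ gives one from $u$ to $z$. One of these two paths starts on the side opposite to $z$. Extend it by loops at $z$ until its length is a multiple of $L$, and divide it into pieces of length $L$. Some piece $\gamma$ has its starting point $x$ and its end point $x'$ on opposite sides, and

$$U(x')\le U(x)\le H(A).$$

We claim that

$$R_\beta(x,x')\ge c,\qquad R_\beta(x',x)\ge ce^{-\beta(U(x)-U(x'))}. \tag{8}$$

For the first inequality let all chains follow $\gamma$. If $U(x)=U(x')$, the second follows in the same way from the reverse of $\gamma$.

If $U(x)>U(x')$, let the first chain follow the reverse of $\gamma$, at cost $U(x)-U(x')$. Let the other chains follow a descending path of length $L$ from $x'$, which exists by Lemma 2.1. The first end point then differs from the starting point and is strictly higher than all other end points. Each of the strategies 1, 2 and 4 selects it with probability at least $c$. This proves (8).

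The second bound in (7) follows, with $a$ the one of $x,x'$ that lies in $A$. $\square$

### 2.3 Stationary measures for First-Wins, Chance-to-anyone and Worst-Wins

**Proposition 2.3** *In cases 1, 2 and 4 there is a constant $K$ such that for all $\beta\ge1$*

$$K\mu_\beta(z)\ge1\quad(z\in X_{\min}),\qquad \mu_\beta(x)\le Ke^{-\beta U(x)}\quad(x\in X).$$

**Proof:** Consider the measure $w(x):=\mu_\beta(x)e^{\beta U(x)}$. For $\rho=\mu_\beta$ the left side of (6) is zero. Taking $A=B^c$, we see that every $\emptyset\ne B\subsetneq X$ can be enlarged by a state $a\notin B$ with

$$w(B\cup\{a\})\le(1+C/c)\,w(B).$$

Start from $B=\{z\}$ with $z\in X_{\min}$ and add one state at a time. With $K:=(1+C/c)^{|X|}$ we obtain

$$1\le w(X)\le Kw(z)=K\mu_\beta(z)\le K.$$

Both assertions follow. $\square$

### 2.4 Convergence and non-convergence for Best-Wins

**Proof** of Theorem 1.3 b): Since $\nu Q_n^m\to\pi_n$ as $m\to\infty$, we must show that $\pi_n(S)\to0$, where $S:=X\setminus X_{\min}$.

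Under Best-Wins a round ends in $X_{\min}$ exactly when at least one chain does. By (5) and the hypothesis on $L$,

$$Q_n(x,X_{\min})\ge ce^{-\beta(n)\theta}\qquad(x\in S).$$

A single chain started in $X_{\min}$ leaves this set within $L$ steps with probability at most $Le^{-\beta(n)\delta}$. By independence,

$$Q_n(z,S)\le L^pe^{-\beta(n)p\delta}\qquad(z\in X_{\min}).$$

Under $\pi_n$ the flows into and out of $S$ are equal. Hence $\pi_n(S)\le Ce^{-\beta(n)(p\delta-\theta)}\to0$. The last assertion of b) is shown by the example below. $\square$

The example takes the place of Examples 2.10 and 2.11 of [M98] and uses the same mechanism: Best-Wins makes a local minimum hard to leave.

**Example 2.4** Let $q$ be the nearest-neighbor random walk on $X=\{1,\dots,6\}$, let $p,L\ge2$, and let

$$(U(1),\dots,U(6))=(0,\,3,\,M,\,2,\,M,\,1),\qquad M\ge7.$$

Then $\delta=3$ and $\theta=2M-3$, and the hypothesis on $L$ holds exactly when $L\ge5$. The states $1,2,4,6$ have loops. Write $t=e^{-\beta(n)}$. By (5),

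$$Q_n(5,6)\ge c,\quad Q_n(3,4)\ge c,\quad Q_n(1,2)\ge ct^{3p},\quad Q_n(4,6)\ge ct^{M-2},\quad Q_n(2,4)\ge ct^{M-3}.$$

In the first three bounds all chains move together. In the last two, one chain moves and the others wait. Also $Q_n(4,\{4\}^c)\le Ct^{M-2}$.

Put $\phi:=Q_n(6,\{6\}^c)$. Balancing in turn the stationary flows into and out of $\{6\}$, $\{4,5,6\}$ and $\{1\}$ gives

$$\pi_n(4)t^{M-2}+\pi_n(5)\le C\phi,\qquad \pi_n(2)t^{M-3}+\pi_n(3)\le C\phi,\qquad \pi_n(1)t^{3p}\le C\phi\,t^{-(M-2)}.$$

Therefore $1-\pi_n(6)\le C\phi\,t^{-(3p+M-2)}$.

A round leaves $6$ only if no chain ends at $6$ or some chain ends at $1$. The first event has probability at most $Ct^{p(M-1)}$. The second has probability at most $Ct^{2M-3}$ and is impossible for $L\le4$. This yields two counterexamples.

- Let $2\le L\le4$, $M=7$ and $p\ge4$. Then $p\delta>\theta$, but $1-\pi_n(6)\le Ct^{3p-5}\to0$.
- Let $L\ge5$, $p\ge2$ and $M=3p+2$. Then the hypothesis on $L$ holds, but $1-\pi_n(6)\le Ct\to0$.

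In both cases the homogeneous algorithm converges to the non-global local minimum $6$.

## 3 The inhomogeneous algorithm

### 3.1 The necessary condition

**Proof** of Theorem 1.2: Let $B$ be the set of states with no descending path to $X_{\min}$. If $B=\emptyset$, take $\eta=0$. Otherwise every step leaving $B$ has positive cost, and we let $\eta$ be the least of these costs. Then $Q_n(x,B^c)\le pLe^{-\beta(n)\eta}$ for $x\in B$.

Suppose these bounds are summable. Choose $k$ so large that $\nu_k(B)>0$ and their sum over $n\ge k$ is at most $1/2$. Then $\nu_n(B)\ge\nu_k(B)/2$ for all $n\ge k$, so $\limsup_n\nu_n(X_{\min})<1$. $\square$

### 3.2 Summability of the perturbations

For a vector or a matrix, let $\|\cdot\|$ be the sum of the absolute values of its entries.

**Lemma 3.1** *The series $\sum_{n\ge N}\|Q_n-R_{\beta(n)}\|$ and $\sum_{n\ge N}\|\mu_{\beta(n+1)}-\mu_{\beta(n)}\|$ converge.*

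**Proof:** By (4), each entry of $Q_n$ is a fixed polynomial in the entries of the matrices $p_{\beta(n,i)}$. Each entry of $p_\beta$ lies in $[0,1]$ and is monotone in $\beta$. Thus (1) gives

$$\|Q_n-R_{\beta(n)}\|\le C\,\|p_{\beta(n+1)}-p_{\beta(n)}\|,$$

and the sum of the right sides telescopes entry by entry.

For the second series, let $\mathcal E$ be the algebra of finite sums $\sum_jb_je^{-\lambda_j\beta}$ with real $b_j,\lambda_j$. It is closed under differentiation and contains the entries of $R_\beta$. A nonzero element of $\mathcal E$ has the sign of its dominant term for all large $\beta$.

By irreducibility, $\mu_\beta$ is the unique solution of $\mu(I-R_\beta+J)=(1,\dots,1)$, where $J$ is the matrix of ones. Cramer's rule gives $\mu_\beta(x)=f/g$ with $f,g\in\mathcal E$ and $g\neq0$ on $[1,\infty)$. Since $f'g-fg'\in\mathcal E$, the bounded function $\beta\mapsto\mu_\beta(x)$ is eventually monotone. So a tail of the second series also telescopes entry by entry. $\square$

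### 3.3 Convergence for First-Wins, Chance-to-anyone and Worst-Wins

**Proof** of Theorem 1.3 a): With $K$ from Proposition 2.3, define the excess

$$\rho_n(x):=\big(\nu_n(x)-K\mu_{\beta(n)}(x)\big)^+.$$

By that proposition $\rho_n$ vanishes on $X_{\min}$, and $\nu_n(x)\le\rho_n(x)+K^2e^{-\beta(n)U(x)}$ for all $x$. It therefore suffices to prove $\rho_n(X)\to0$.

Stationarity of $\mu_{\beta(n)}$ gives

$$\nu_{n+1}-K\mu_{\beta(n+1)}=(\nu_n-K\mu_{\beta(n)})R_{\beta(n)}+\nu_n(Q_n-R_{\beta(n)})+K(\mu_{\beta(n)}-\mu_{\beta(n+1)}).$$

Take positive parts. By Lemma 3.1 there are $\varepsilon_n\ge0$ with $\sum_n\varepsilon_n<\infty$ such that

$$\rho_{n+1}(A)\le\rho_nR_{\beta(n)}(A)+\varepsilon_n\qquad\text{for all }A\subseteq X. \tag{9}$$

For $A=X$ this reads $\rho_{n+1}(X)\le\rho_n(X)+\varepsilon_n$. Hence $\rho_n(X)+\sum_{k\ge n}\varepsilon_k$ is nonincreasing, and $\rho_n(X)$ converges.

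Suppose that the limit is positive. By (3), some state $x$ then satisfies $\sum_n\rho_n(x)e^{-\beta(n)d}=\infty$. Put $h:=U(x)+d$ and

$$A:=\Big\{y\in X\ \Big|\ \sum_{n\ge N}\rho_n(y)\,e^{\beta(n)(U(y)-h)}=\infty\Big\}.$$

This set contains $x$ and is disjoint from $X_{\min}$. By the definition of $d$, some path from $x$ to $X_{\min}$ stays at height at most $h$. That path leaves $A$, so $H(A)\le h$. Consequently the numbers $t_n:=e^{-\beta(n)(h-H(A))}$ are nonincreasing and at most $1$.

Apply the cut inequality (6) to $A$ and $\rho_n$ with $\beta=\beta(n)$, multiply by $e^{-\beta(n)h}$, and use (9):

$$\begin{aligned}
c\,\rho_n(a)e^{\beta(n)(U(a)-h)}-C\sum_{y\notin A}\rho_n(y)e^{\beta(n)(U(y)-h)}
&\le t_n\big(\rho_n(A)-\rho_nR_{\beta(n)}(A)\big)\\
&\le t_n\rho_n(A)-t_{n+1}\rho_{n+1}(A)+\varepsilon_n .
\end{aligned}$$

Now sum over $n\ge N$. Since $a\in A$, the definition of $A$ shows that the partial sums of the left side tend to $+\infty$. Those of the right side telescope and are at most $1+\sum_n\varepsilon_n$. This contradiction proves $\rho_n(X)\to0$. $\square$
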